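# Sharp Necessary Conditions for a Probability Distribution to Smooth All Convex Cost Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas showed that an additive disturbance with a density makes the expected value of a convex cost differentiable. We determine how singular a disturbance in $R^n$, $n\ge2$, with finite mean can be if it makes every expected Lipschitz convex cost smooth to a prescribed order. If the gradients are Hölder continuous with exponent $\alpha<1$, the least possible Hausdorff dimension is $n\alpha$. If they are Lipschitz continuous, the disturbance must have a density in $L^{n/(n-1)}$, and this exponent is optimal. For each noninteger order between $2$ and $n+1$, we find exactly the exponents $q$ for which the density must be locally in $L^q$. In two ranges of orders, which coincide when $n=2$, the critical exponent is smaller than the Sobolev exponent. The extremal densities in these ranges are unbounded near Cantor sets.

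## 1. Introduction

We consider cost functionals of the form

$$F(x)=E\{f(x-\omega)\},\tag{1}$$

where $f:R^n\to R$ is convex and $\omega$ has distribution $P$. Throughout, $n\ge2$ and $P$ is a Borel probability measure with finite first moment.

Bertsekas (Ref. 1, Proposition 2.4) proved that $F$, if finite, is differentiable whenever $P$ is absolutely continuous. He proposed this as a way of smoothing deterministic problems, and he observed that absolute continuity is only a sufficient condition. The exact condition for differentiability for all Lipschitz convex $f$ follows from Proposition 2.3 of Ref. 1 and a theorem of Zajíček (Ref. 2). It is that $P$ vanish on every hypersurface which is the graph of a difference of convex functions.

Rates of convergence for numerical methods depend on more than differentiability. Sufficient conditions for a Lipschitz gradient are known for linear recourse costs (Ref. 3) and for particular smoothing densities (Refs. 4–5). Our subject is the converse question: what does a given degree of smoothness require of $P$?

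Write $s>1$ as $s=k+\theta$, with $k$ an integer and $0<\theta\le1$. We call $P$ *smoothing of order $s$* if, for every Lipschitz convex $f$, the function (1) has derivatives of order $k$ that are locally Hölder continuous with exponent $\theta$. Order 2 thus means a locally Lipschitz gradient. In Section 2, we prove the following for such a measure.

(a) If $1<s<2$, then $P$ vanishes on Borel sets of Hausdorff dimension less than $n(s-1)$.

(b) If $s=2$, then $P$ has a density in $L^{n/(n-1)}$.

(c) If $s=2+\beta$, where $0<\beta<n-1$ is not an integer, then the density is locally in $L^q$ for $1\le q<q_n(\beta)$, where

$$q_n(\beta)=\min\left\{\frac{n}{n-1-\beta},\ 1+\frac{j}{(n-j)(j-\beta)}\right\},\qquad j=\lceil\beta\rceil .\tag{2}$$

In Section 3, examples with bounded support show that all three statements are sharp. Thus the hypothesis of absolute continuity in Ref. 1 is unnecessary at every order below 2 and becomes necessary at order 2.

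The main result is (c). The first number in (2) is the Sobolev exponent of $W^{1+\beta,1}(R^n)$, which is what scaling suggests. A direct calculation shows that the second number is smaller exactly when $\beta(n-j)<j$. Hence

$$q_n(\beta)=\begin{cases}1+\dfrac{1}{(n-1)(1-\beta)},&0<\beta<\dfrac1{n-1},\\[2mm] \dfrac{n}{n-1-\beta},&\dfrac1{n-1}\le\beta\le n-2,\\[2mm] 1+\dfrac{n-1}{n-1-\beta},&n-2<\beta<n-1.\end{cases}\tag{3}$$

In the plane, for example, the critical exponent is $(2-\beta)/(1-\beta)$, while scaling suggests $2/(1-\beta)$.

To our knowledge, these necessary conditions are new. The short proofs of (a) and (b) adapt the mass transportation proof of the Sobolev inequality, which goes back to Gromov (see Ref. 6). The closest earlier result is that of Serre (Ref. 7). He used the same argument to obtain the exponent $n/(n-1)$ for $(\det A)^{1/n}$, where $A$ is a positive semidefinite matrix field whose divergence is a finite measure.

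For (c), we also use the divergence structure of Hessian minors and the Steiner formula for the map $x+r\nabla v(x)$. Both are familiar from the theory of Hessian measures (Refs. 8–10). The new step is to show that mollified Hessian measures are differences of convex functions with controlled Lipschitz constants, so that they can serve as costs in (1).

Section 4 applies the transportation argument to the choice of demand scenarios in production planning.

## 2. Main Results

We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, $|U|$ for Lebesgue measure, and $U_r$ for the open $r$-neighborhood of $U$. We put $n'=n/(n-1)$ and $\mathcal D=\{1,\frac12,\frac14,\dots\}$. For a kernel $\zeta$ on $R^d$, let $\zeta_r=r^{-d}\zeta(\cdot/r)$.

Fix an even probability density $\kappa\in C_c^\infty(B_1)$ which is positive on the closure of $B_{1/2}$. Let $\mathcal K$ be the class of convex 1-Lipschitz functions on $R^n$. Positive constants $C,c$ may depend on $n,s,P$ and the fixed kernels, and may change from line to line.

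Since $\mathcal K$ is invariant under reflection, we may replace (1) by $G(x)=E\{f(x+\omega)\}$. We first show that smoothing is automatically uniform over $\mathcal K$.

**Lemma 2.1.** Let $P$ be smoothing of order $s$, and let $\zeta\in C_c^\infty(B_1)$ be orthogonal to all polynomials of degree less than $s$. Then

$$\left|\int f*\zeta_r\,dP\right|\le Cr^s,\qquad f\in\mathcal K,\quad 0<r\le1.\tag{4}$$

**Proof.** We may assume $f(0)=0$. These normalized functions form a compact metrizable convex set under locally uniform convergence. On this set, the functionals

$$\ell_r(f)=r^{-s}\int f*\zeta_r\,dP=r^{-s}(G*\zeta_r)(0)$$

are continuous. By Taylor's formula, they are bounded in $r$ for each $f$. Baire's theorem gives a number $M$ and a neighborhood of some $f_0$ on which $\sup_r|\ell_r|\le M$. For one sufficiently small $\epsilon>0$, this neighborhood contains $(1-\epsilon)f_0+\epsilon f$ for every normalized $f$. Hence $|\ell_r(f)|\le2M/\epsilon$. ∎

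We use the theorem of Brenier and McCann in the following form (Refs. 11–12). If $\nu_0,\nu_1$ are probability measures and $\nu_0$ has a density $\rho_0$, then the gradient of some convex function $u$ carries $\nu_0$ to $\nu_1$. If $\nu_1$ has a density $\rho_1$, every such $u$ satisfies $\rho_1(\nabla u)\det\nabla^2u=\rho_0$ at $\nu_0$-almost every point. Here $\nabla^2u$ is the Alexandrov Hessian, which is dominated by the distributional Hessian.

Take $\nu_1$ uniform on a compact convex set $K$ with nonempty interior, and replace $u$ by the supremum of its affine minorants with slopes in $K$. For any probability density $\rho$, we obtain a finite convex $u$ with

$$\partial u(R^n)\subset K,\qquad \det\nabla^2u\ge|K|\rho\quad\text{a.e.}\tag{5}$$

In particular, let $g$ be a bounded continuous probability density and take $\rho=g^{n'}/\|g\|_{n'}^{n'}$. The arithmetic-geometric mean inequality gives

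$$\int g\,d(\Delta u)\ge n|K|^{1/n}\int g\rho^{1/n}dx=n|K|^{1/n}\|g\|_{n'}.\tag{6}$$

**Proposition 2.1.** Let $P$ be smoothing of order $s\in(1,2]$. If $s=2$, then $P$ has a density in $L^{n'}(R^n)$. If $s<2$, then $P(U)=0$ for every Borel set $U$ of Hausdorff dimension less than $n(s-1)$.

**Proof.** Apply (6) with $K$ the closed unit ball and $g=P*\kappa_r$. Its left side equals $r^{-2}\int u*(\Delta\kappa)_r\,dP$. Lemma 2.1 therefore gives

$$\|P*\kappa_r\|_{n'}\le Cr^{s-2}.$$

For $s=2$, the result follows by weak compactness in $L^{n'}$.

Let $s<2$. If $V$ is a union of $N$ balls of radius at most $r$, then

$$P(V)\le\int_{V_r}P*\kappa_r\,dx\le Cr^{s-2}|V_r|^{1/n}\le CN^{1/n}r^{s-1}.$$

Choose $d$ with $\dim U<d<n(s-1)$. For any $k_0$, cover $U$ by balls of radii $r_i\le2^{-k_0}$ with $\sum r_i^d\le1$. At most $2^{(k+1)d}$ of these radii lie in $(2^{-k-1},2^{-k}]$. Hence

$$P(U)\le C\sum_{k\ge k_0}2^{-k(s-1-d/n)},$$

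which tends to zero as $k_0\to\infty$. ∎

For the rest of this section, $P$ is smoothing of order $2+\beta$, where

$$\beta=j-1+\theta,\qquad j\in\{1,\dots,n-1\},\qquad0<\theta<1.$$

By Proposition 2.1, $P$ has a density $p$.

We begin with a standard decomposition into scales. Choose an even $\varphi\in C_c^\infty(B_{1/2})$ with integral one and with vanishing moments of orders $1,\dots,n$. Put

$$\zeta=\varphi-\varphi_2,\qquad\psi=\varphi+\varphi_2,\qquad\Phi=\varphi_2*\varphi_2.$$

Then (4) holds for $\zeta$, and $\Phi_{r/2}-\Phi_r=\psi_r*\zeta_r$. Since $p*\Phi_r\to p$ in $L^1$, every bounded Borel function $h$ and every $\delta\in\mathcal D$ satisfy

$$\int h\,dP=\int h*\Phi_\delta\,dP+\sum_{r\in\mathcal D,\ r\le\delta}J_r(h),\qquad J_r(h)=\int h*\psi_r*\zeta_r\,dP.\tag{7}$$

For a smooth $v\in\mathcal K$, let $H=\nabla^2v$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. The map $T_r(x)=x+r\nabla v(x)$ is a diffeomorphism of $R^n$. It has Jacobian $\det(I+rH)$ and moves each point by at most $r$. In particular,

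$$\int_{B(z,2)}\det(I+H)\,dx\le|B_3|\qquad\text{for all }z.\tag{8}$$

Define the positive semidefinite matrix field

$$M_r=\det(I+rH)\,H(I+rH)^{-1}.$$

**Lemma 2.2.** Let $v\in\mathcal K$ be smooth, $0<r\le1$, and $a>0$. Suppose that a bounded Borel function $h$ satisfies

$$|\partial_{ee}(h*\psi_r)(z)|\le a\,r^{-n-2}\int_{B(z,r)}\langle M_re,e\rangle\,dx\tag{9}$$

for all $z$ and all unit vectors $e$. Then $|J_r(h)|\le Car^\beta$.

**Proof.** Let $w(y)=\min_x\{v(x)+|x-y|^2/(2r)\}$ be the Moreau envelope of $v$. Then $w\in\mathcal K$ and $\nabla w\circ T_r=\nabla v$. Consequently, $\nabla^2w\circ T_r=H(I+rH)^{-1}$.

Let $W(z)$ be the average of $w$ over $B(z,2r)$, so that $W\in\mathcal K$. A change of variables gives

$$\int_{B(z,r)}M_r\,dx=\int_{T_r(B(z,r))}\nabla^2w\,dy\preceq|B_2|\,r^n\,\nabla^2W(z).$$

Put $g=r^2(h*\psi_r)/(a|B_2|)$. By (9), $W+g$ is convex. It differs from $W$ by a bounded function, so it is also 1-Lipschitz. Applying (4) to $W+g$ and to $W$, we get $|\int g*\zeta_r\,dP|\le Cr^{2+\beta}$, as required. ∎

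We apply this lemma first to $\sigma_k(H)$, the sum of the principal $k\times k$ minors of $H$.

**Lemma 2.3.** If $v\in\mathcal K$ has a $\Lambda$-Lipschitz gradient, where $\Lambda\ge1$, then

$$\int\sigma_j(\nabla^2v)\,dP\le C,\qquad\int\sigma_{j+1}(\nabla^2v)\,dP\le C\Lambda^{1-\theta}.\tag{10}$$

**Proof.** Since $P$ is absolutely continuous, mollification and Fatou's lemma allow us to assume that $v$ is smooth. Fix a unit vector $e$ and choose orthonormal coordinates with $e_n=e$. The function $\sigma_k=\sigma_k(H)$ does not depend on this choice. For $\Gamma\subset\{1,\dots,n\}$, let $H_\Gamma$ be the corresponding principal submatrix, and put

$$\tau_k=\sum_{|\Gamma|=k,\ n\in\Gamma}\det H_\Gamma.$$

We claim that

$$|\partial_{nn}(\sigma_k*\psi_r)(z)|\le Cr^{-n-2}\int_{B(z,r)}\tau_k\,dx.\tag{11}$$

For a term $\det H_\Gamma$ of $\sigma_k$ with $n\in\Gamma$, this follows by placing both derivatives on $\psi_r$.

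Suppose that $n\notin\Gamma$, and let $\hat H$ be the cofactor matrix of $H_{\Gamma\cup\{n\}}$. It is symmetric and positive semidefinite. Its rows have zero divergence in the variables indexed by $\Gamma\cup\{n\}$. Using this twice, we find

$$\partial_{nn}\det H_\Gamma=\partial_{nn}\hat H_{nn}=-\sum_{a\in\Gamma}\partial_a\partial_n\hat H_{an}=\sum_{a,b\in\Gamma}\partial_a\partial_b\hat H_{ab}.$$

For $a\in\Gamma$, the entry $\hat H_{aa}$ is one of the terms of $\tau_k$. Hence $|\hat H_{ab}|\le\tau_k$ for $a,b\in\Gamma$. Placing the derivatives on $\psi_r$ completes the proof of (11).

Next, $rH(I+rH)^{-1}=I-(I+rH)^{-1}$, so Cramer's rule gives

$$\langle M_re,e\rangle=\frac{\det(I+rH)-\det(I+rH_{\{1,\dots,n-1\}})}{r}=\sum_{k=1}^nr^{k-1}\tau_k.$$

Also, $\tau_k\le C\Lambda^{k-1}\tau_1$ by Hadamard's inequality. Therefore

$$\tau_k\le C\min\{\Lambda,1/r\}^{k-1}\langle M_re,e\rangle.$$

By (11) and Lemma 2.2,

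$$|J_r(\sigma_k)|\le Cr^\beta\min\{\Lambda,1/r\}^{k-1}.$$

For $k=j$, the sum over $r\in\mathcal D$ is at most $C\sum r^\theta\le C$. For $k=j+1$, we split the sum at $r=1/\Lambda$. Since $0<\beta<j$, it is at most $C\Lambda^{j-\beta}=C\Lambda^{1-\theta}$. Finally, $|\sigma_k*\Phi|\le C$ by (8). Equation (7) with $\delta=1$ gives (10). ∎

The next estimate involves the smallest eigenvalue and requires no upper bound on the Hessian.

**Lemma 2.4.** Let $v\in\mathcal K$ be smooth, and let $A_1\ge\dots\ge A_n>0$. If $\lambda_i\ge A_i$ for all $i$ on a Borel set $S$, then

$$P(S)\,A_1\cdots A_{j-1}A_j^\theta A_n\le C.\tag{12}$$

**Proof.** The smallest eigenvalue of $M_r$ is $\lambda_n\prod_{i<n}(1+r\lambda_i)$. On $S$, it is at least

$$\mu_r=r^{j-1}A_1\cdots A_{j-1}(1+rA_j)A_n.$$

Thus $h=1_S$ satisfies (9) with $a=C/\mu_r$. Moreover, $\det(I+H)\ge\mu_1$ on $S$, so (8) gives $|1_S*\Phi|\le C/\mu_1$. By (7),

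$$P(S)\le C\sum_{r\in\mathcal D}\frac{r^\beta}{\mu_r}=\frac{C}{A_1\cdots A_{j-1}A_n}\sum_{r\in\mathcal D}\frac{r^\theta}{1+rA_j}.$$

Since $0<\theta<1$, the last sum is at most $CA_j^{-\theta}$. ∎

We now combine these estimates with (5). Put $\gamma=1-1/q_n(\beta)$, so that $0<\gamma<1$.

**Lemma 2.5.** Let $U\subset B_3$ be a nonempty Borel set, let $\delta\in\mathcal D$, and put $L=2+\log_2(1/\delta)$. Then

$$P(U)\le CL^C|U_\delta|^\gamma.\tag{13}$$

**Proof.** *Step 1: the test function.* Put $t=|U_\delta|$. By (5), there is $u\in\mathcal K$ with $\det\nabla^2u\ge c/t$ almost everywhere on $U_\delta$. Define

$$v(x)=\frac1L\Big[(1+|x|^2)^{1/2}+\sum_{r\in\mathcal D,\ r\ge\delta}(u*\kappa_r)(x)\Big].$$

This is an average of $L$ smooth members of $\mathcal K$, and $\lambda_1\le C/\delta$ everywhere. The function $\det^{1/n}$ is concave and increasing on positive semidefinite matrices, so $\det\nabla^2(u*\kappa_\delta)\ge c/t$ on $U$. Consequently,

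$$\lambda_n\ge c/L,\qquad\lambda_1\cdots\lambda_n\ge cL^{-n}/t\qquad\text{on }U.\tag{14}$$

*Step 2: upper paraboloids.* We show that, for $x\in U$ and all $y$,

$$v(y)\le v(x)+\langle\nabla v(x),y-x\rangle+CL\lambda_1(x)|y-x|^2.\tag{15}$$

First,

$$R^{-n}\Delta u(B(x,R))\le CL\lambda_1(x)\qquad\text{for all }R\ge\delta.$$

Indeed, if $R\le1/2$, choose $r\in\mathcal D$ with $2R\le r<4R$. The left side is then at most $C\Delta(u*\kappa_r)(x)\le CL\Delta v(x)$. If $R>1/2$, use (14) and the bound $\Delta u(B(x,R))\le CR^{n-1}$, which holds because $u\in\mathcal K$.

For any $R>0$ and $r\ge\delta$, the average of $\Delta(u*\kappa_r)$ over $B(x,R)$ is at most $C(R+r)^{-n}\Delta u(B(x,R+r))$. The first term of $v$ has bounded Laplacian. Hence the average of $\Delta v$ over every ball centered at $x$ is at most $CL\lambda_1(x)$.

Let $g\ge0$ be $v$ minus its tangent affine function at $x$. The mean of $g$ over $\partial B(x,R)$ has derivative equal to $R/n$ times the average of $\Delta v$ over $B(x,R)$. This mean is therefore at most $CL\lambda_1(x)R^2$. By convexity, $g(y)$ is at most the average of $g$ over $B(y,|y-x|)$. That is at most $2^n$ times its average over $B(x,2|y-x|)$, and (15) follows.

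*Step 3: three inequalities.* Divide $U$ into at most $CL^n$ Borel sets, on each of which $A_i\le\lambda_i<2A_i$ for fixed powers of two $A_1\ge\dots\ge A_n$. Let $S$ be a nonempty one, and put $m=P(S)$ and

$$X=A_1\cdots A_j,\qquad Y=A_1^\theta A_2\cdots A_{j+1},\qquad Z=A_1\cdots A_{j-1}A_j^\theta A_n.$$

We claim that

$$mX\le C,\qquad mY\le CL,\qquad mZ\le C.\tag{16}$$

The first and third inequalities follow from (10) and (12). For the second, we replace $v$ by a convex envelope of paraboloids, a device used for extension problems in Ref. 13.

By (14) and (15), we can choose $\Lambda=CLA_1\ge1$ so that, for every $x\in S$,

$$v(y)\le Q_x(y):=v(x)+\langle\nabla v(x),y-x\rangle+\tfrac12\Lambda|y-x|^2.$$

Define $w$ through its convex conjugate:

$$w^*(\xi)=\sup_{x\in S}Q_x^*(\xi)\quad\text{for }|\xi|\le1,\qquad w^*(\xi)=+\infty\quad\text{otherwise}.$$

Since $S$ is bounded, $w^*$ is proper. It is also closed and strongly convex with modulus $1/\Lambda$. Hence $w\in\mathcal K$, and $\nabla w$ is $\Lambda$-Lipschitz.

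From $Q_x^*\le w^*\le v^*$, we get $v\le w\le Q_x$. Thus $w-v$ is nonnegative and vanishes on $S$, so $\nabla^2w\succeq\nabla^2v$ almost everywhere on $S$. Applying (10) to $w$ gives

$$mA_1\cdots A_{j+1}\le C(LA_1)^{1-\theta},$$

which proves (16).

*Step 4: the exponents.* We find $a_1,a_2,a_3\ge0$ such that

$$A_1\cdots A_n\le X^{a_1}Y^{a_2}Z^{a_3},\qquad a_1+a_2+a_3=1/\gamma.\tag{17}$$

There are three cases, corresponding to (3).

If $\beta<1/(n-1)$, then $j=1$ and $1/\gamma=n-(n-1)\beta$. Take $(a_1,a_2,a_3)=(1-(n-1)\beta,\ n-1,\ 0)$. The product on the right in (17) is $A_1A_2^{n-1}$, which is at least $A_1\cdots A_n$.

If $j=n-1$, then $1/\gamma=1+(1-\theta)/(n-1)$. Take $(a_1,a_2,a_3)=((1-\theta)/(n-1),\ 0,\ 1)$. Then $A_1\cdots A_n/Z=A_{n-1}^{1-\theta}\le X^{a_1}$.

In the remaining case, $j\le n-2$, $\beta(n-j)\ge j$, and $1/\gamma=n/(1+\beta)$. Take $(a_1,a_2,a_3)=(0,b,1)$ with $b=(n-1-\beta)/(1+\beta)$. We have

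$$A_1\cdots A_n/Z\le A_j^{1-\theta}A_{j+1}^{n-1-j},\qquad Y^b\ge A_j^{b\beta}A_{j+1}^b.$$

The two monomials on the right have the same degree $n-1-\beta$, and

$$b\beta-(1-\theta)=\frac{\beta(n-j)-j}{1+\beta}\ge0.$$

Since $A_j\ge A_{j+1}$, this proves (17).

By (16) and (17), $m^{1/\gamma}A_1\cdots A_n\le CL^C$. Together with (14), this gives $m\le CL^Ct^\gamma$. Summing over the sets $S$ yields (13). ∎

**Proposition 2.2.** Let $P$ be smoothing of order $2+\beta$, where $0<\beta<n-1$ is not an integer. Then its density is locally in $L^q$ for $1\le q<q_n(\beta)$.

**Proof.** Translates of $P$ are also smoothing, so it suffices to work in $B_1$. Let $U\subset B_1$ be a Borel set of measure $t\in(0,1]$.

For $v=(1+|x|^2)^{1/2}$, we have $M_r\succeq H\succeq cI$ on $B_1$. Lemma 2.2 therefore gives $|J_r(1_U)|\le Cr^\beta$. Let $\delta$ be the largest element of $\mathcal D$ with $\delta^\beta\le t$. By (7),

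$$P(U)\le Ct+C\int h\,dP,\qquad h(x)=\delta^{-n}|U\cap B(x,2\delta)|\le|B_2|.$$

For $\tau>0$, the set $\{h>\tau\}$ lies in $B_3$. Every point $y$ in its $\delta$-neighborhood satisfies $|U\cap B(y,3\delta)|>\tau\delta^n$. By Chebyshev's inequality, this neighborhood has measure at most $Ct/\tau$. Lemma 2.5 now gives

$$P(U)\le Ct+CL^C\int_0^{|B_2|}(t/\tau)^\gamma d\tau\le C[\log_2(2/t)]^C\,t^\gamma.$$

Thus, for each $\gamma'\in(0,\gamma)$, we have $P(U)\le C_{\gamma'}|U|^{\gamma'}$ for all Borel sets $U\subset B_1$. Taking $U=B_1\cap\{p>\lambda\}$, we obtain $|U|\le(C_{\gamma'}/\lambda)^{1/(1-\gamma')}$. Since $1/(1-\gamma)=q_n(\beta)$, the result follows. ∎

## 3. Extremal Distributions

The distributions constructed in this section have bounded support. A finite convex function agrees on any ball with a Lipschitz convex function. These distributions therefore smooth every finite convex cost, and it suffices to check this for $f\in\mathcal K$.

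For $0<\alpha<1$, let $\nu_\alpha$ be the natural probability measure on the Cantor set in $[0,1]$ generated by two similarities of ratio $2^{-1/\alpha}$. For $r\le1$, it gives mass at most $Cr^\alpha$ to intervals of length $r$. The $r$-neighborhood of its support has length at most $Cr^{1-\alpha}$.

**Proposition 3.1.** Let $1<s<2$ and $\alpha=s-1$. The product measure $\nu_\alpha^{\otimes n}$ is smoothing of order $s$, and its support has Hausdorff dimension $n(s-1)$.

**Proof.** If $g$ is convex and 1-Lipschitz on the line, then $g''$ is a measure of mass at most 2, and

$$g(t+r)+g(t-r)-2g(t)=\int(r-|t-\tau|)_+\,g''(d\tau).\tag{18}$$

The integral of (18) with respect to $\nu_\alpha(dt)$ is at most $Cr^s$. By Fubini's theorem,

$$F(x+re_i)+F(x-re_i)-2F(x)\le Cr^s.$$

Choose $\xi\in\partial F(x)$. The function $D(z)=F(x+z)-F(x)-\langle\xi,z\rangle$ is convex and nonnegative. It is at most $Cr^s$ at the points $\pm re_i$, and hence on their convex hull. Therefore $D(z)\le C|z|^s$, so $F$ is differentiable. Moreover,

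$$|\nabla F(x+z)-\nabla F(x)|=|\nabla D(z)|\le|z|^{-1}\sup_{B_{2|z|}}D\le C|z|^\alpha.$$

The support can be covered by $Cr^{-n\alpha}$ balls of radius $r$, so its dimension is at most $n\alpha$. Equality follows from Proposition 2.1. ∎

At order 2, membership in $L^{n'}$ is the only restriction on the size of a boundedly supported density. The construction resembles the coated spheres of Hashin and Shtrikman (Ref. 14).

**Proposition 3.2.** Let $p_0\in L^{n'}$ be a probability density which vanishes outside a set of finite measure. There is a boundedly supported density $p$, smoothing of order 2, such that $|\{p>\lambda\}|=|\{p_0>\lambda\}|$ for all $\lambda>0$. In particular, $p$ can be chosen to lie in no $L^q$ with $q>n'$.

**Proof.** Put $S_0=\{0<p_0\le1\}$ and $S_k=\{2^{k-1}<p_0\le2^k\}$ for $k\ge1$, and discard the null sets among these. Define $r_k$ and $R_k$ by

$$|B_{r_k}|=|S_k|,\qquad R_k=2^{k/(n-1)}r_k.$$

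The hypotheses give $\sum R_k^n<\infty$. We can therefore place disjoint balls $B(x_k,R_k)$ in one ball $B_R$. To do so, enclose each in a cube of comparable dyadic side length, and pack these cubes into a large dyadic cube in order of decreasing size.

On $B(x_k,r_k)$, let $p$ be the symmetric decreasing rearrangement of $p_01_{S_k}$ about $x_k$. Let $p=0$ elsewhere.

For smooth $f\in\mathcal K$, the quantity

$$r^{1-n}\int_{B(x,r)}\Delta f\,dy=\int_{|e|=1}\langle\nabla f(x+re),e\rangle\,de$$

is bounded by a dimensional constant. By convexity, it is nondecreasing in $r$. Hence

$$\int p\,\Delta f\le\sum_k2^k\int_{B(x_k,r_k)}\Delta f\le\sum_k\int_{B(x_k,R_k)}\Delta f\le CR^{n-1}.$$

Applying this to $f(x-\cdot)$ gives $0\preceq\nabla^2F(x)\preceq CR^{n-1}I$. Approximation extends the Lipschitz bound on $\nabla F$ to all $f\in\mathcal K$. ∎

**Proposition 3.3.** For every noninteger $\beta\in(0,n-1)$, there is a boundedly supported density which is smoothing of order $2+\beta$ and does not belong to $L^{q_n(\beta)}$.

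**Proof.** Write $\beta=j-1+\theta$ as before. We give one example for each number in (2). In both, the density is a constant multiple of a series $\sum_{r\in\mathcal D}p^{(r)}$ of smooth functions. The terms have a common bounded support, the series converges in $L^1$, and

$$\|\nabla^N(f*p^{(r)})\|_\infty\le Cr^{2+\beta-N},\qquad f\in\mathcal K,\quad1\le N\le j+2.\tag{19}$$

These properties imply smoothing of order $2+\beta$. Indeed, the series of derivatives of orders $1,\dots,j+1$ converge uniformly. The increment of $\nabla^{j+1}F$ over a distance $t$ is at most

$$C\sum_{r\in\mathcal D}\min\{r^\theta,\,tr^{\theta-1}\}\le Ct^\theta.$$

*A singularity at a point.* Take $p^{(r)}=r^{1+\beta}\kappa_r$. Since $f$ is 1-Lipschitz, (19) holds. The terms are nonnegative, so

$$\int p^q\,dx\ge c\sum_{r\in\mathcal D}r^{n-q(n-1-\beta)}.$$

This diverges at $q=n/(n-1-\beta)$.

*A singularity on a Cantor set.* Put $d=n-j$ and write $x=(y,z)\in R^d\times R^j$. Choose an even probability density $\eta\in C_c^\infty(-1,1)$, and set

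$$a_r(y)=\prod_{i=1}^d(\nu_\theta*\eta_r)(y_i).$$

Let $\chi$ be a smooth, radial, nonincreasing function on $R^j$, equal to one for $|z|\le1/2$ and to zero for $|z|\ge1$. Define

$$p(y,z)=c\sum_{r\in\mathcal D}a_r(y)\,[\chi(z/r)-\chi(2z/r)].\tag{20}$$

The terms are nonnegative and have integrals proportional to $r^j$. We can thus choose $c$ so that $p$ is a probability density. Summation by parts gives $p=c\sum p^{(r)}$ in $L^1$, where

$$p^{(1)}=a_1(y)\chi(z),\qquad p^{(r)}=(a_r-a_{2r})(y)\,\chi(z/r)\quad\text{for }r\le\tfrac12.$$

The bound (19) is immediate for $r=1$. For $r\le1/2$, observe that $\eta-\eta_2$ has zero integral and zero first moment. It is therefore the second derivative of a function in $C_c^\infty(-2,2)$. Changing one factor at a time, we obtain

$$\eta^{\otimes d}-\eta_2^{\otimes d}=\sum_{i=1}^d\partial_{ii}\Psi^i,\qquad\Psi^i\in C_c^\infty((-2,2)^d).$$

It follows that

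$$p^{(r)}=r^2\sum_{i=1}^d\partial_{y_iy_i}g^{i,r},\qquad g^{i,r}(y,z)=(\nu_\theta^{\otimes d}*\Psi^i_r)(y)\,\chi(z/r).$$

Put $b_r(t)=r^{-1}\nu_\theta([t-2r,t+2r])$. Then $\int b_r=4$, $b_r\le Cr^{\theta-1}$, and

$$|\nabla^Ng^{i,r}(y,z)|\le Cr^{-N}\,1_{\{|z|\le r\}}\prod_{l=1}^db_r(y_l).$$

For smooth $f\in\mathcal K$, the function $\partial_{y_iy_i}f$ is nonnegative. Its integral along any line parallel to the $y_i$-axis is at most 2. In the convolution $\partial_{y_iy_i}f*|\nabla^Ng^{i,r}|$, we bound the factor $b_r(y_i)$ by its supremum and integrate first in $y_i$. This gives

$$|\nabla^N(f*p^{(r)})|\le Cr^{2-N}\,r^{\theta-1}\,r^j=Cr^{2+\beta-N}.$$

By approximation, (19) holds for all $f\in\mathcal K$.

Finally, $a_r$ has integral one and is supported on a set of measure at most $Cr^{d(1-\theta)}$. By (20) and Hölder's inequality,

$$\int p^q\,dx\ge c\sum_{r\in\mathcal D}r^j\int a_r^q\,dy\ge c\sum_{r\in\mathcal D}r^{\,j-d(1-\theta)(q-1)}.$$

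This diverges at $q=1+j/[(n-j)(j-\beta)]$. ∎

## 4. Problem of Choosing a Demand Distribution in Production Planning

In the production planning problem of Ref. 1, $x$ is the vector of quantities produced and $\omega$ is the demand. The marginal cost of each product lies in a fixed interval. After changing units and adding a linear term, we may take each interval to be $[-1,1]$.

We allow interaction between the products by considering the class $\mathcal Q$ of all convex costs with subgradients in $Q=[-1,1]^n$. For this class, the transportation argument gives exact constants.

Suppose first that demand is represented by finitely many scenarios. The jump in the expected marginal cost of product $i$ is

$$d_i(x)=F'(x;e_i)+F'(x;-e_i).$$

**Proposition 4.1.** If $P$ is carried by $N$ points, there is $f\in\mathcal Q$ with $\max_id_i(0)\ge2N^{-1/n}$. If $N=m^n$ and $P$ is uniform on a product of $n$ sets of $m$ points, then $d_i(x)\le2N^{-1/n}$ for all $f\in\mathcal Q$, all $x$, and all $i$.

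**Proof.** Let the points $\omega_k$ have probabilities $\pi_k>0$, and put $\rho_k=\pi_k^{n'}/\sum_l\pi_l^{n'}$. There is a convex function $g$ whose gradient carries the uniform distribution on $Q$ to $\sum_k\rho_k\delta_{-\omega_k}$. Set

$$f(x)=\sup_{\xi\in Q}\{\langle x,\xi\rangle-g(\xi)\}.$$

Then $f\in\mathcal Q$ and $|\partial f(-\omega_k)|\ge2^n\rho_k$. By Proposition 2.2 of Ref. 1, $\partial F(0)=\sum_k\pi_k\,\partial f(-\omega_k)$. This set lies in a box with sides $d_i(0)$. The Brunn–Minkowski and Hölder inequalities give

$$\max_id_i(0)\ge|\partial F(0)|^{1/n}\ge2\sum_k\pi_k\rho_k^{1/n}=2\|\pi\|_{n'}\ge2N^{-1/n}.$$

The product set lies on $m^{n-1}$ lines parallel to $e_i$. Along any line in this direction, the jumps of the derivative of $f$ sum to at most 2. Hence $d_i(x)\le2m^{n-1}/m^n=2N^{-1/n}$. ∎

Ref. 1 suggests smoothing by the uniform distribution on a cube. This choice is optimal in the following sense. Let $M(P)\in[0,\infty]$ be the least constant such that

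$$F(x+re_i)+F(x-re_i)-2F(x)\le M(P)\,r^2$$

for all $f\in\mathcal Q$, $x\in R^n$, $r>0$, and $i=1,\dots,n$.

**Proposition 4.2.** If $P$ is carried by a Borel set of measure $V\in(0,\infty)$, then $M(P)\ge2V^{-1/n}$. Equality holds for the uniform distribution on a cube of volume $V$ with sides parallel to the axes.

**Proof.** Assume that $M(P)<\infty$, and apply (6) with $K=Q$ and $g=P*\kappa_r$. The left side is $\Delta G(0)$ for the cost $u*\kappa_r\in\mathcal Q$, so it is at most $nM(P)$. Thus $2\|P*\kappa_r\|_{n'}\le M(P)$.

Letting $r\to0$, we obtain a density $p$ with $2\|p\|_{n'}\le M(P)$. Hölder's inequality gives $\|p\|_{n'}\ge V^{-1/n}$, which proves the lower bound. For the cube, the matching upper bound follows by integrating (18) against the uniform density on an interval of length $V^{1/n}$. ∎

## 5. Conclusions

We have found sharp limits on the singularity of a distribution that smooths all convex costs. Below order 2, singular distributions suffice, and the least dimension is $n(s-1)$. At order 2, a density in $L^{n/(n-1)}$ is necessary. At noninteger orders $2+\beta<n+1$, the exponents of local integrability that are forced are exactly $1\le q<q_n(\beta)$.

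One endpoint is left undecided. For integer $\beta\in[1,n-2]$, comparison with neighboring orders shows that every $q<n/(n-1-\beta)$ is forced and that no $q>n/(n-1-\beta)$ is. Our arguments do not cover equality.
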